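\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\RF}{\mathit{RF}}
\newcommand{\RFfull}{\mathit{RF}^{\mathrm{full}}}
\newcommand{\PF}{\mathit{PF}}
\newcommand{\cA}{\mathcal{A}}

\title{Restaking Beats Proof-of-Stake by at Most a Logarithmic Factor When Stake May Stay Idle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much more value the same $n$ validators can secure by restaking than by separate Proof-of-Stake (PoS) protocols, if they may leave stake idle and drop services. We use the security model of Mamageishvili and Sudakov, in which a protocol may have any positive number of validators. We show that the largest possible ratio is $\ln n-\ln\ln n+O(1)$. We also determine it, up to an additive $6$, for every finite set of security parameters. When all services share one parameter, however small, the ratio is at most $7$. The upper bounds hold for arbitrary stakes and voting weights, and so cover elastic restaking. In the other direction, PoS beats restaking by at most a factor $21/4$. Thus the known savings of order $\sqrt n$ for restaking and $n$ for PoS depend on validators being unable to opt out. If no stake may stay idle, the worst-case factor by which individual stakes must grow to replace restaking is $(1+o(1))n$.
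\end{abstract}

\section{Introduction}

A validator that works for several services can back them in two ways. Under Proof-of-Stake (PoS) it gives each service a separate part of its stake. Under restaking it pledges the whole stake to all of them. In both cases the system is called secure if no coalition gains more from the services it can corrupt than it loses by being slashed.

Mamageishvili and Sudakov~\cite{MS} measured the capital needed to pass from one arrangement to the other. With $n$ validators, splitting a secure restaking graph into secure PoS protocols requires, in the worst case, extra stake equal to $\Theta(\sqrt n)$ times the original total. Merging secure PoS protocols into a secure restaking graph can require $n-1$ times the total. So each design can be polynomially better than the other, and PoS has the larger advantage.

Both comparisons oblige validators to take part. In the first, every unit of stake must be placed in some protocol, even if it makes that protocol insecure. In the second, every validator must stay with all of its services. The extremal examples rely on these rules. In the $\sqrt n$ example one large validator could secure all services if the small ones stayed out. In the $n-1$ example it would suffice for each validator to keep only its main service.

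We ask what is left of the two advantages when validators can opt out. Total extra stake is then too coarse a measure. One can always hand the full value of each service to one of its validators and let everybody else leave. This at most doubles the total, although it may multiply an individual stake by about $n$. We therefore ask for the least $\lambda$ such that the change of design is possible when \emph{each} validator uses at most $\lambda$ times its own stake. Equivalently, $1/\lambda$ is the fraction of every service's value that the same validators can still secure with no new capital.

Restaking keeps a real advantage under this measure.

\begin{example}\label{ex}
There are $100$ validators with stake $1$. All of them secure two services, with values $10$ and $40$. An attack on the first needs more than $1/10$ of its stake, and an attack on the second needs more than $1/2$.
\end{example}

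This restaking graph is secure, since it takes $51$ validators to gain $50$ and $11$ validators to gain $10$. Now suppose that each validator may put a total of $\lambda$ into separate protocols. By Lemma~\ref{lem:single} below, the two protocols need at least $10(10-\lambda)$ and $2(40-\lambda)$ units of stake. Hence $\lambda\ge 180/112>1.6$. Restaking gains here because the same stake serves two different thresholds. We prove that, up to an additive constant, the spread of the thresholds accounts for the whole worst-case gain.

\paragraph*{Our Contributions}
Let $W(x)$ be the positive solution of $We^W=x$, so that $W(n)=\ln n-\ln\ln n+o(1)$. As in~\cite{MS}, a protocol may be run by a single validator. In items 1--3 stake may stay idle.

\begin{enumerate}
\item Every secure restaking graph with $n$ validators can be replaced by secure PoS protocols with factor $W(n)+8$. For every $n$, some graph needs factor $W(n)-4$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

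\item If the distinct security parameters are $a_1<\dots<a_k$, the worst-case factor lies between $H$ and $H+6$, where
\[
H=1+\sum_{j=2}^k\Big(1-\frac{a_{j-1}}{a_j}\Big).
\]
For a common parameter the factor is therefore at most $7$.

\item Suppose that outside capital equal to an $\varepsilon$ fraction of the total stake is also available, where $0<\varepsilon<1$. Then the worst-case factor over all $n$ is $\ln(1/\varepsilon)+O(1)$ (Theorem~\ref{thm:subsidy}).

\item If no stake may stay idle, the worst-case factor is $(1+o(1))n$. It drops back to $W(n)+O(1)$ when some service, such as a base chain, is secured by all validators (Proposition~\ref{prop:full} and Corollary~\ref{cor:base}).

\item If validators may drop services, secure PoS protocols can always be replaced by a secure restaking graph with factor $21/4$. No factor below $2$ works for all instances (Theorem~\ref{thm:pos}).
\end{enumerate}

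The upper bounds in items 1--3 remain true when each service assigns voting weights in an arbitrary way.

\subsection*{Related Work}
The restaking model and a sufficient condition for its security come from the EigenLayer whitepaper~\cite{EL}. The closest work is~\cite{MS}, from which we take the comparison with PoS and the basic secure protocols. For the relative extra total stake needed to split a graph, it proves upper bounds $2\sqrt n-1$, the maximum service degree, and the reciprocal of the second smallest security parameter. Our bounds, for the per-validator measure with idle stake, are logarithmic in $n$, in the degree, and in the spread of the parameters. It is remarked in~\cite{MS} that most of its bounds carry over to individual over-collateralization. Item 4 shows that the $\sqrt n$ upper bound is not among them.

Durvasula and Roughgarden~\cite{DR} use a uniform over-collateralization factor to limit cascades of attacks. Bar-Zur and Eyal~\cite{BE} introduce elastic restaking, where a validator may pledge a different part of its stake to each service, and give examples in which sharing stake improves robustness. Liu et al.~\cite{LYZNZ} compare safety conditions for staking and restaking at a fixed profile of such pledges. They show that the first implies the second, but not conversely. Zhang, Cho and Marmolejo-Coss\'io~\cite{ZCM} compare shared and partitioned collateral by the variance of slashing claims. We know of no earlier logarithmic upper bound on the advantage of sharing stake.

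Our proofs use two ideas from the scheduling algorithm of Lenstra, Shmoys and Tardos~\cite{LST}: few variables are fractional at a vertex of a polytope, and an assignment with sparse support can be rounded by giving each machine one more job. A direct use of that rounding adds the size of a job to the load, which in our setting is comparable to the whole budget. We avoid this loss by giving every service a small reserve.

\section{Notation and Model}

A \emph{restaking graph} $G=(S,\pi,\alpha,V,\sigma,E)$ has
\begin{itemize}
\item a finite set $S$ of services, with values $\pi_s>0$ and security parameters $\alpha_s\in(0,1)$;
\item a set $V$ of $n$ validators, with stakes $\sigma_v>0$;
\item a set of edges $E\subseteq S\times V$, such that every service $s$ has a nonempty neighborhood $N(s)$.
\end{itemize}
For a vector $x$ and a set $A$ we write $x(A)=\sum_{i\in A}x_i$, with missing coordinates read as zero. For $B\subseteq S$ we write $N(B)=\bigcup_{s\in B}N(s)$, and likewise for other sets indexed by services.

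Validator $v\in N(s)$ has \emph{voting weight} $w^s_v=\sigma_v/\sigma(N(s))$ in service $s$. In a \emph{weighted restaking graph}, $w^s$ may instead be any nonnegative vector on $N(s)$ with sum $1$.

\begin{definition}
A coalition $A\subseteq V$ can attack $s$ if $w^s(A)>\alpha_s$. Let $M(A)$ be the set of services that $A$ can attack. The graph is \emph{secure} if $\pi(M(A))\le\sigma(A)$ for all $A\subseteq V$.
\end{definition}

A secure elastic network~\cite{BE} with thresholds in $(0,1)$ gives a secure weighted graph. Take the weights proportional to the pledges, and note that no attacker there loses more than its whole stake.

A \emph{PoS protocol} for $s$ is a nonzero vector $c^s\ge0$ on $N(s)$. It is secure if $c^s(A)>\alpha_s c^s(V)$ implies $c^s(A)\ge\pi_s$. A \emph{secure allocation} $c$ consists of a secure protocol for every service. The \emph{load} of validator $v$ is $\ell_v=\sum_s c^s_v$.

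\begin{definition}
The \emph{restaking factor} $\RF(G)$ is the infimum of all $\lambda$ for which some secure allocation has $\ell_v\le\lambda\sigma_v$ for every $v\in V$.
\end{definition}

For comparison, the restaking savings $RS(G)$ of~\cite{MS} minimize $\ell(V)/\sigma(V)-1$ over secure allocations with $\ell_v\ge\sigma_v$ for every $v$.

\begin{question}
How large can $\RF(G)$ be for a secure graph $G$?
\end{question}

For a set $\cA=\{a_1<\dots<a_k\}\subset(0,1)$, put $a_0=0$ and define
\[
H(\cA)=\sum_{j=1}^k\frac{a_j-a_{j-1}}{a_j},\qquad H(\emptyset)=0 .
\]
Since $1-x\le\ln(1/x)$, every nonempty $\cA$ satisfies
\begin{equation}\label{eq:Hlog}
H(\cA)\le\min\{k,\;1+\ln(a_k/a_1)\}.
\end{equation}
Let $a(t)$ be the largest element of $\cA\cup\{0\}$ that is at most $t$. This step function jumps by $a_j-a_{j-1}$ at $a_j$, so
\begin{equation}\label{eq:Hint}
H(\cA)=\int_0^\infty\frac{a(t)}{t^2}\,dt .
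\end{equation}
In particular, $H$ is monotone under inclusion.

\section{Results}

We begin with two elementary facts used in both directions. We then bound the restaking factor from above and below, and finally treat the passage from PoS to restaking. Parts (a) and (b) of the first lemma appear in~\cite{MS}.

\begin{lemma}\label{lem:single}
Let a protocol for $s$ have total stake $t$ and largest entry $z$.
\begin{enumerate}
\item[(a)] If $t\ge\pi_s/\alpha_s$, it is secure.
\item[(b)] If its only nonzero entry equals $\pi_s$, it is secure.
\item[(c)] If it is secure, then $t\ge\pi_s$ and $\alpha_st+z\ge\pi_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from the definition. For (c), the set of all validators can attack, so $t\ge\pi_s$. A minimal attacking coalition holds at most $\alpha_st$ after any one member is removed. Its stake is therefore at most $\alpha_st+z$, and by security at least $\pi_s$.
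\end{proof}

\begin{lemma}\label{lem:forest}
For every nonnegative matrix indexed by $S\times V$ there is a nonnegative matrix $f$ with the same row and column sums whose support is a forest contained in the original support.
\end{lemma}

\begin{proof}
A cycle in the support has even length. Alternately increase and decrease its entries by the same amount until one becomes zero. Repeat while a cycle remains.
\end{proof}

We apply Lemma~\ref{lem:forest} only when all row sums are positive, and we root every tree at a validator. Each service $s$ then has a parent $p(s)\in V$ and a possibly empty set of children $C(s)\subseteq V$. The sets $C(s)$ are pairwise disjoint.

\subsection{From Restaking to PoS}

Fix a secure weighted graph $G$ and a number $\lambda>2$, and put $\kappa=\lambda/(\lambda-2)$. Divide the neighbors of each service into large and small ones:
\[
L(s)=\{v\in N(s):\sigma_v\ge2\pi_s/\lambda\},\qquad Q(s)=N(s)\setminus L(s).
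\]
A large validator could run $s$ alone with half of its budget $\lambda\sigma_v$. Call $s$ \emph{concentrated} if $L(s)$ can attack it, and \emph{dispersed} otherwise. A dispersed service has $w^s(Q(s))\ge1-\alpha_s$.

A concentrated service will be given to one validator, at cost $\pi_s$. A dispersed service may cost $\pi_s/\alpha_s$. The next lemma shows that this is affordable, because dispersed services with small parameters have little total value.

\begin{lemma}\label{lem:attack}
Let $0<a<1/2$, and let $B$ be a set of dispersed services with $\alpha_s\le a$ for all $s\in B$. Then
\[
\pi(B)\le\kappa\,\frac{a}{1-a}\,\sigma(Q(B)).
\]
\end{lemma}

\begin{proof}
We construct a cheap coalition that attacks all of $B$. Fix $q$ with $a/(1-a)<q<1$, and consider the polytope
\[
\Big\{x\in[0,1]^{Q(B)}:\ \sum_{v\in Q(s)}w^s_vx_v=q\,w^s(Q(s))\ \text{ for all }s\in B\Big\}.
\]
It contains the constant vector $q$. Hence it has a vertex $x$ with $\sum_v\sigma_vx_v\le q\,\sigma(Q(B))$. Let $U=\{v:0<x_v<1\}$.

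The columns of the system of equations indexed by $U$ are linearly independent, since otherwise $x$ could be moved in two opposite directions inside the polytope. So these columns contain a nonsingular $|U|\times|U|$ submatrix. A nonzero term of its determinant gives an injection $\varphi:U\to B$ with $v\in Q(\varphi(v))$ for every $v\in U$. Therefore
\[
\sigma(U)\le\sum_{v\in U}\frac{2\pi_{\varphi(v)}}{\lambda}\le\frac2\lambda\,\pi(B).
\]

Let $A=\{v:x_v>0\}$. For each $s\in B$,
\[
w^s(A)\ge q\,w^s(Q(s))\ge q(1-a)>a\ge\alpha_s ,
\]
so $A$ attacks all of $B$. Security gives
\[
\pi(B)\le\sigma(A)\le\sum_v\sigma_vx_v+\sigma(U)\le q\,\sigma(Q(B))+\frac2\lambda\,\pi(B).
\]
Rearrange and let $q$ decrease to $a/(1-a)$.
\end{proof}

Our upper bounds on the restaking factor follow from the next statement.

\begin{proposition}\label{prop:main}
Let $\cA$ be the set of security parameters of the dispersed services. If $\lambda\ge H(\cA)+5+\ln2$, then there is a secure allocation with $\ell_v\le\lambda\sigma_v$ for every $v$.
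\end{proposition}

\begin{proof}
Give each service a demand $D_s$ and a set of permitted validators $\Gamma(s)$:
\[
(D_s,\Gamma(s))=
\begin{cases}
(2\pi_s,\ L(s))&\text{if $s$ is concentrated,}\\
(2\pi_s+\pi_s/\alpha_s,\ N(s))&\text{if $s$ is dispersed.}
\end{cases}
\]
We first meet these demands fractionally. The terms $2\pi_s$ then pay for the rounding.

\medskip\noindent\emph{Step 1: the demands can be met.}
Fix $B\subseteq S$ and let $X=\sigma(\Gamma(B))$. The coalition $\Gamma(B)$ can attack all of $B$, so $\pi(B)\le X$. Let $B'$ be the set of dispersed services in $B$, and let $F(t)$ be the total value of those $s\in B'$ with $\alpha_s\le t$. Define
\[
g(t)=\begin{cases}t^2/(1-t)&\text{if }0\le t\le1/2,\\ 1/2&\text{if }t\ge1/2.\end{cases}
\]
This function is nondecreasing, and $\int_0^\infty g(t)t^{-2}\,dt=1+\ln 2$. We claim that
\begin{equation}\label{eq:F}
F(t)\le\kappa X\big(a(t)+g(t)\big)\qquad\text{for all }t>0.
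\end{equation}
Write $a=a(t)$, so that $F(t)=F(a)$ and $g(a)\le g(t)$. If $a=0$, then $F(a)=0$. If $0<a<1/2$, Lemma~\ref{lem:attack} and $Q(B')\subseteq\Gamma(B)$ give $F(a)\le\kappa Xa/(1-a)=\kappa X(a+g(a))$. If $a\ge1/2$, then $F(a)\le X$ and $a+g(a)\ge1$. This proves~\eqref{eq:F}.

By \eqref{eq:Hint}, \eqref{eq:F} and the assumption on $\lambda$,
\[
\sum_{s\in B'}\frac{\pi_s}{\alpha_s}=\int_0^\infty\frac{F(t)}{t^2}\,dt
\le\kappa X\big(H(\cA)+1+\ln2\big)\le\frac{\lambda(\lambda-4)}{\lambda-2}X\le(\lambda-2)X .
\]
Adding $2\pi(B)\le2X$, we get $D(B)\le\lambda\,\sigma(\Gamma(B))$ for every $B\subseteq S$. By the supply--demand form of the max-flow min-cut theorem~\cite{Gale}, these inequalities imply that there is a matrix $f\ge0$ with
\[
\sum_vf_{sv}=D_s,\qquad\sum_sf_{sv}\le\lambda\sigma_v,\qquad f_{sv}=0\ \text{ for }v\notin\Gamma(s).
\]
By Lemma~\ref{lem:forest} we may assume that its support is a rooted forest.

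\medskip\noindent\emph{Step 2: rounding.}
Define the protocol of $s$ according to three cases.
\begin{enumerate}
\item If $f_{s,p(s)}\ge2\pi_s$, the parent $p(s)$ runs $s$ alone with stake $\pi_s$.
\item If $f_{s,p(s)}<2\pi_s$ and $s$ is dispersed, each child $v\in C(s)$ stakes $f_{sv}$ and the parent stakes nothing. The total exceeds $D_s-2\pi_s=\pi_s/\alpha_s$.
\item If $f_{s,p(s)}<2\pi_s$ and $s$ is concentrated, then $s$ has a child, because $D_s=2\pi_s$. One child $v$ runs $s$ alone with stake $\pi_s$. Since $v\in L(s)$, this is at most $\lambda\sigma_v/2$.
\end{enumerate}
All these protocols are secure by Lemma~\ref{lem:single}(a),(b).

Consider a validator $v$. It stakes on a service $s$ with $p(s)=v$ only in case~1, and then it stakes at most $f_{sv}/2$. Apart from these services, it can stake only on its own parent $s'$, if it has one. If $s'$ does not exist or falls under case~1 or~2, then $v$ stakes at most $f_{sv}$ on every service $s$, so $\ell_v\le\lambda\sigma_v$. If $s'$ falls under case~3, then
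\[
\ell_v\le\frac12\sum_sf_{sv}+\frac{\lambda\sigma_v}2\le\lambda\sigma_v .\qedhere
\]
\end{proof}

For rational data and rational $\lambda$, the allocation can be found in polynomial time, by one maximum flow computation followed by the cancellation of cycles.

\begin{theorem}\label{thm:upper}
Let $G$ be a secure weighted restaking graph. Let $\cA_G=\{\alpha_s:s\in S\}$ and $d=\max_s|N(s)|\le n$. Then
\[
\RF(G)\le\min\{H(\cA_G)+6,\ W(d)+8\}.
\]
\end{theorem}

\begin{proof}
The first bound follows from Proposition~\ref{prop:main} and the monotonicity of $H$.

For the second, take $\lambda=W(d)+8$. Let $s$ be a dispersed service with $\alpha_s<1/2$. Lemma~\ref{lem:attack} with $B=\{s\}$ and $a=\alpha_s$ gives
\[
\pi_s\le\frac{\lambda}{\lambda-2}\cdot\frac{\alpha_s}{1-\alpha_s}\cdot\frac{2d\pi_s}{\lambda}.
\]
Hence
\[
\frac1{\alpha_s}\le1+\frac{2d}{\lambda-2}\le1+\frac{2d}{W(d)}\le3e^{W(d)} .
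\]
The bound $1/\alpha_s\le3e^{W(d)}$ also holds when $\alpha_s\ge1/2$. By~\eqref{eq:Hlog}, the set $\cA$ of parameters of dispersed services has $H(\cA)\le W(d)+1+\ln3$. Since $6+\ln6<8$, Proposition~\ref{prop:main} applies.
\end{proof}

Combining the first bound with~\eqref{eq:Hlog} gives the following.

\begin{corollary}
Every secure weighted restaking graph has $\RF(G)\le7+\ln(\alpha_{\max}/\alpha_{\min})$. In particular, $\RF(G)\le7$ if all services have the same security parameter.
\end{corollary}

For the lower bounds we extend Example~\ref{ex}. Given $\cA=\{a_1<\dots<a_k\}$, let $G(n,\cA)$ be the complete bipartite restaking graph with $n$ validators of stake $1$ and $k$ services, where
\[
\alpha_j=a_j,\qquad\pi_j=n(a_j-a_{j-1}).
\]
A coalition of $r$ validators attacks exactly the services with $na_j<r$. Their values telescope to at most $r$, so $G(n,\cA)$ is secure. We write $x_+=\max\{x,0\}$.

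\begin{lemma}\label{lem:lower}
Let $\lambda,\varepsilon\ge0$. If a secure allocation for $G(n,\cA)$ has $\sum_v(\ell_v-\lambda)_+\le\varepsilon n$, then
\[
\lambda+\varepsilon\ge H(\cA)-\frac\lambda n\sum_{j=1}^k\frac1{a_j}-\frac\varepsilon{a_1}.
\]
\end{lemma}

\begin{proof}
Let $t_j$ and $z_j$ be the total and the largest entry of the protocol for service $j$. The function $x\mapsto(x-\lambda)_+$ is superadditive on $[0,\infty)$, so
\[
\sum_j(z_j-\lambda)_+\le\sum_v\sum_j(c^j_v-\lambda)_+\le\sum_v(\ell_v-\lambda)_+\le\varepsilon n .
\]
By Lemma~\ref{lem:single}(c),
\[
(\lambda+\varepsilon)n\ge\sum_jt_j\ge\sum_j\frac{\pi_j-\lambda-(z_j-\lambda)_+}{a_j}
\ge nH(\cA)-\lambda\sum_j\frac1{a_j}-\frac{\varepsilon n}{a_1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every nonempty finite $\cA\subset(0,1)$, we have $\liminf_{n\to\infty}\RF(G(n,\cA))\ge H(\cA)$.
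\item[(b)] For every $n\ge1$ there is a set $\cA$ with $\RF(G(n,\cA))\ge W(n)-4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:lower} with $\varepsilon=0$ gives $\RF(G(n,\cA))\ge H(\cA)/(1+\frac1n\sum_j1/a_j)$. This proves (a).

For (b), write $W=W(n)$. Let $k\ge1$ be the largest integer with $k^2<e^W$, and set $a_j=j^2e^{-W}=Wj^2/n$ for $1\le j\le k$. Suppose that a secure allocation has all loads at most $\lambda$, where $\lambda\le W$. Lemma~\ref{lem:lower} gives
\[
\lambda\ge\sum_{j=1}^k\frac{2j-1}{j^2}-\frac\lambda W\sum_{j=1}^k\frac1{j^2}
\ge2\sum_{j=1}^k\frac1j-2\sum_{j=1}^k\frac1{j^2}\ge2\ln(k+1)-4\ge W-4 .\qedhere
\]
\end{proof}

\begin{corollary}
The supremum of $\RF(G)$ over secure restaking graphs with $n$ validators, weighted or not, is $\ln n-\ln\ln n+O(1)$.
\end{corollary}

In~\cite{MS}, extra capital may be given to any validator. A small amount of such capital removes the dependence on $n$, and we can determine the tradeoff. Let $\RF_\varepsilon(G)$ be the infimum of all $\lambda\ge0$ for which some secure allocation satisfies
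\[
\sum_v(\ell_v-\lambda\sigma_v)_+\le\varepsilon\,\sigma(V).
\]

\begin{theorem}\label{thm:subsidy}
Let $0<\varepsilon<1$. Every secure weighted restaking graph has $\RF_\varepsilon(G)\le\ln(1/\varepsilon)+8$. Some secure restaking graph has $\RF_\varepsilon(G)\ge\ln(1/\varepsilon)-1$.
\end{theorem}

\begin{proof}
Take $\lambda=\ln(1/\varepsilon)+8$, so that $\kappa\le4/3$. Let $B$ be the set of dispersed services with $\alpha_s\le\varepsilon/3$. Lemma~\ref{lem:attack} gives $\pi(B)\le\frac43\cdot\frac\varepsilon2\,\sigma(V)\le\varepsilon\,\sigma(V)$. So the outside capital can pay for one neighbor of each $s\in B$ to run $s$ alone.

Deleting $B$ leaves a secure graph and does not change which of the other services are dispersed. By~\eqref{eq:Hlog}, the parameters of the remaining dispersed services have $H\le1+\ln(3/\varepsilon)$. Since $6+\ln6<8$, Proposition~\ref{prop:main} secures all remaining services within the budgets $\lambda\sigma_v$.

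For the lower bound, take $a_j=\varepsilon^{1-(j-1)/k}$ for $1\le j\le k$. Then $a_1=\varepsilon$, and Lemma~\ref{lem:lower} gives
\[
\liminf_{n\to\infty}\RF_\varepsilon(G(n,\cA))\ge H(\cA)-1-\varepsilon=(k-1)(1-\varepsilon^{1/k})-\varepsilon .
\]
As $k\to\infty$, the right side tends to $\ln(1/\varepsilon)-\varepsilon>\ln(1/\varepsilon)-1$.
\end{proof}

We now restore the rule of~\cite{MS} that all stake must be used. Let $G$ be a secure restaking graph, with the usual proportional weights and no isolated validator. Let $\RFfull(G)$ be the infimum of all $\lambda$ for which some secure allocation has $\sigma_v\le\ell_v\le\lambda\sigma_v$ for every $v$. Following~\cite{MS}, let $K$ be the least integer such that some set of services covers every validator at least once and at most $K$ times. Choosing one service per validator shows that $K\le n$.

\begin{proposition}\label{prop:full}
Every such graph satisfies $\RF(G)\le\RFfull(G)\le\RF(G)+K$. For every $n\ge2$, there is such a graph with $n$ validators, $\RF(G)\le1$ and $\RFfull(G)\ge n-1$.
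\end{proposition}

\begin{proof}
The first inequality is immediate. For the second, start with any secure allocation and a cover that attains $K$. As in~\cite[Proposition 3]{MS}, give each service $s$ of the cover the protocol $(\sigma_v)_{v\in N(s)}$, in place of its current one. This protocol is secure because $G$ is. Every load is now at least $\sigma_v$, and it has grown by at most $K\sigma_v$.

The example is a variant of the one in~\cite[Theorem 2]{MS}. There are $m=n-1$ services, each with value $1$ and parameter $1/(m^2+1)$. A central validator with stake $m$ secures all of them. Each service also has one private validator with stake $1/m$. A private validator has weight exactly $1/(m^2+1)$, so every attack includes the central validator and costs at least $m=\pi(S)$. Thus $G$ is secure. The central validator can run every service alone, so $\RF(G)\le1$.

Suppose that a secure allocation has $\sigma_v\le\ell_v\le\lambda\sigma_v$ for all $v$, with $\lambda<m$. A private validator then stakes some $x\in[1/m,1)$ on its service. Since $x<1$, it must be unable to attack alone. The central validator therefore stakes at least $m^2x\ge m$ on that service. Its load is at least $m^2>\lambda m$, a contradiction.
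\end{proof}

\begin{corollary}\label{cor:base}
Among such graphs with $n\ge2$ validators, the supremum of $\RFfull(G)$ lies between $n-1$ and $n+W(n)+8$. Among those in which some service is secured by all validators, it lies between $W(n)-4$ and $W(n)+9$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:full} with Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the second class $K=1$, and this class contains the graphs $G(n,\cA)$.
\end{proof}

\subsection{From PoS to Restaking}

Now start with a secure allocation $c$, and let $\sigma_v=\ell_v$ be the total that validator $v$ has staked. If arbitrary voting weights were allowed, the weights of the PoS protocols would already give a secure graph. The difficulty in~\cite{MS} is that each validator votes with its whole stake in every service that it keeps. We retain this rule, but let validators drop services.

\begin{definition}
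The \emph{PoS factor} $\PF(c)$ is the infimum of all $\lambda$ for which there are $E'\subseteq E$ and stakes $0\le\sigma'_v\le\lambda\sigma_v$ that form a secure restaking graph with the original services. Validators with $\sigma'_v=0$ are deleted, and every service must keep a validator.
\end{definition}

\begin{theorem}\label{thm:pos}
Every secure allocation has $\PF(c)\le21/4$. For every $m\ge1$, there is a secure allocation with $m$ services and $\PF(c)\ge2-2/m$.
\end{theorem}

\begin{proof}
Let $t_s$ and $z_s$ be the total and the largest entry of $c^s$. Consider the matrix with rows $c^s$. In each row with $z_s\ge\pi_s/3$, keep one largest entry and set the others to zero. Apply Lemma~\ref{lem:forest} to obtain a matrix $f$ supported on a rooted forest. Its column sums are at most $\sigma_v$.

Let $S_1=\{s:f_{s,p(s)}\ge\pi_s/3\}$ and $S_2=S\setminus S_1$. In $E'$, join each $s\in S_1$ only to $p(s)$, and each $s\in S_2$ only to $C(s)$.

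A row with a single nonzero entry is unchanged by Lemma~\ref{lem:forest}, so every $s\in S_2$ has $z_s<\pi_s/3$ and row sum $t_s$. By Lemma~\ref{lem:single}(c), such a service has $t_s\ge\pi_s$ and $\alpha_st_s\ge2\pi_s/3$. Consequently
\begin{equation}\label{eq:children}
\alpha_s\,\sigma(C(s))\ge\alpha_s\Big(t_s-\frac{\pi_s}3\Big)\ge\frac23\,\alpha_st_s\ge\frac49\,\pi_s .
\end{equation}
In particular, $C(s)$ is nonempty.

Set $\sigma'=\frac{21}4\sigma$, and let $A$ be any coalition in the new graph. If $A$ attacks $s\in S_1$, then $p(s)\in A$. Hence
\[
\pi(M(A)\cap S_1)\le3\sum_{v\in A}\sum_sf_{sv}\le3\,\sigma(A).
\]
If $A$ attacks $s\in S_2$, then $\sigma(A\cap C(s))>\alpha_s\sigma(C(s))\ge\frac49\pi_s$ by~\eqref{eq:children}. The sets $C(s)$ are disjoint, so $\pi(M(A)\cap S_2)\le\frac94\sigma(A)$. Altogether $\pi(M(A))\le\frac{21}4\sigma(A)=\sigma'(A)$, and the graph is secure.

For the lower bound, take $m$ services with value $2$ and parameter $1/2$. Each receives one unit from a common central validator and one unit from a private validator. An attack on a protocol needs both units, so this allocation is secure.

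Consider a secure restaking graph obtained with factor $\lambda<2$. Every private validator has stake below $2$, so it cannot be left alone with its service. The central validator must therefore keep all services. If its stake were at least $2$, it could attack all of them alone and gain $2m>\lambda m$. So its stake is below $2$. The coalition of all validators now gains $2m$ and loses less than $2+\lambda m$. Hence $\lambda>2-2/m$.
\end{proof}

The two directions together compare the best use of a fixed set of validators under each design. Fix budgets $\sigma$, permitted edges $E$, parameters $\alpha$ and values $\pi$. Let $P$ be the supremum of all $t$ such that the values $t\pi$ can be secured by PoS protocols with loads $\ell_v\le\sigma_v$. Let $R$ be the same supremum for restaking graphs with edges $E'\subseteq E$ and stakes $\sigma'_v\le\sigma_v$.

\begin{corollary}\label{cor:capacity}
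Every instance with $n$ validators and parameter set $\cA$ satisfies
\[
\frac4{21}\le\frac RP\le\min\{H(\cA)+6,\ W(n)+8\}.
\]
For every $n$, some instance has $R/P\ge W(n)-4$.
\end{corollary}

\begin{proof}
Security is unchanged when all stakes and values are multiplied by the same positive number. The two inequalities thus follow from Theorems~\ref{thm:pos} and~\ref{thm:upper}. The graph $G$ of Theorem~\ref{thm:lower}(b) has $R\ge1$ and $P=1/\RF(G)$.
\end{proof}

\subsection*{Interpretation of Results}

Letting validators opt out reverses the order of the two worst cases in~\cite{MS}. By Corollary~\ref{cor:capacity}, restaking is never worse than PoS by more than a constant factor. It can be better by an unbounded factor, but only if the services use many well separated thresholds. Partial pledges and other choices of voting weights raise this worst case by at most an additive constant.

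We have not optimized the additive constants, and they matter for the usual Byzantine thresholds. Security gives $\pi(B)\le\sigma(N(B))$ for all $B\subseteq S$, so a flow with demands $\pi_s/\alpha_s$ shows directly that $\RF(G)\le1/\alpha_{\min}$. For parameters in $\{1/4,1/3,1/2\}$ this is better than Theorem~\ref{thm:upper}. The theorem shows that the true worst-case growth in $1/\alpha_{\min}$ is logarithmic.

Like the constructions of~\cite{MS}, ours may leave a service with one validator. This deters profitable attacks, but it offers no tolerance to crashes. The single-validator protocols of cases~1 and~3 in Proposition~\ref{prop:main} are not needed when $\sigma_v<2\pi_s/\lambda$ on every edge. Every service then receives at least $\pi_s/\alpha_s$.

\section{Conclusion}

When validators may leave stake idle and drop services, the largest advantage of restaking over PoS is a factor $\ln n-\ln\ln n+O(1)$. For a given finite set of security parameters it is $H(\cA)+O(1)$. The largest advantage of PoS over restaking is an absolute constant.

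We have only located that constant between $2$ and $21/4$, and its exact value remains open. So does the exact worst-case restaking factor for a common parameter such as $1/3$. It would also be useful to know what the factor becomes when every protocol must tolerate a prescribed number of crashed validators.

\end{document}
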